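# Accelerated first-order methods with the exact asymptotic complexity for Hölder-smooth convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the oracle complexity of composite convex minimization with Hölder continuous gradients in Euclidean spaces up to a factor $1+o(1)$. The result covers convex problems with any Hölder exponent $\nu\in[0,1]$ and strongly convex problems with any $\nu\in[0,1)$. We give two accelerated (sub)gradient schemes, each using one oracle call and one proximal step per iteration. The first is tuned to the problem class. The second knows neither the exponent nor the Hölder constant and still attains the optimal leading constant. The matching lower bound holds for all deterministic methods.

## 1 Introduction

Let $V$ be a Euclidean space of finite dimension, and let $f:V\to\mathbb R$ be a convex function such that
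$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu\qquad\forall x,y\in V \tag{1}$$
for some $\nu\in[0,1]$ and $L>0$. For $\nu=0$, $\nabla f$ stands for an arbitrary subgradient and the right-hand side is $L$. We study the problem
$$\min_{x\in C}\ h(x):=f(x)+\psi(x), \tag{2}$$
where $C$ is closed and convex, and $\psi$ is proper, closed, and $\mu$-strongly convex with $\mu\ge0$. A starting point $\bar x\in D:=C\cap\operatorname{dom}\psi$ is given, and some minimizer $x^*$ satisfies $\|x^*-\bar x\|\le R$.

A method knows $\psi$ and $C$, and it sees $f$ only through an oracle returning $f(x)$ and $\nabla f(x)$. An $\varepsilon$-solution is a point $x\in C$ with $h(x)-h(x^*)\le\varepsilon$. For given $\nu,L,\mu,R$, let $N(\varepsilon)$ be the least number of oracle calls with which a deterministic method can guarantee an $\varepsilon$-solution of every such problem, in every dimension.

### 1.1 Motivation & history

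The order of $N(\varepsilon)$ goes back to Nemirovski & Yudin [12] and Nemirovski & Nesterov [11]; see also Guzmán & Nemirovski [6]. For $\mu=0$, Nesterov [13] attained this order without knowing $\nu$ and $L$. Ahookhosh [1, Theorems 5 and 10, Corollaries 6 and 11] included strong convexity and obtained the complexities
$$\mathcal O\Big(\mu^{-\frac{1+\nu}{1+3\nu}}L^{\frac2{1+3\nu}}\varepsilon^{-\frac{1-\nu}{1+3\nu}}\ln\frac1\varepsilon\Big)\quad(\mu>0),\qquad \mathcal O\big(\varepsilon^{-\frac2{1+3\nu}}\big)\quad(\mu=0), \tag{3}$$
both with known $\nu,L$ and with a line search. For $\nu<1$, condition (1) prevents $f$ from being strongly convex, so (2) is exactly the Euclidean case of his setting.

For $\nu<1$ the logarithm in (3) can be removed by restarts, cf. Roulet & d'Aspremont [14]. Recently, Wu & Grimmer [18], Jiang et al. [8], and Kuruzov et al. [10] attained the optimal order without knowing $\mu$. These results leave a constant factor between the upper and lower bounds.

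Sharp constants are known for $\nu=1$. The method of Kim & Fessler [9] matches the lower bound of Drori [3], and Jang et al. [7] treated composite objectives. For smooth strongly convex problems, see [4, 5, 15, 16].

The closest work to ours is by Zoll & Grimmer [19], who consider $\psi=0$ and $C=V$. They give an exactly optimal method for $\nu=0$ and optimized methods for $0<\nu<1$. In the latter range their interpolation conditions are tight only up to constants. To our knowledge, the sharp constant has not been determined for any $0<\nu<1$, nor for $\nu=0$ with $\mu>0$.

### 1.2 Contribution

We replace both estimates in (3) by asymptotic equalities. Put
$$\alpha:=\frac{1-\nu}{2(1+\nu)},\qquad J_\nu:=\int_0^{\pi/2}(1-\cos\varphi)^{-\frac{\nu}{1+\nu}}\,d\varphi .$$

**Theorem 1.** *Define $N_*=N_*(\varepsilon)$ as follows.*

*(i) If $\mu>0$ and $0\le\nu<1$, let*
$$N_*:=\left[L^2\Big(\frac{J_\nu^2}{2\mu}\Big)^{1+\nu}\Big(\frac{\alpha}{\varepsilon}\Big)^{1-\nu}\right]^{\frac1{1+3\nu}}.$$

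*(ii) If $\mu=0$ and $0\le\nu\le1$, let*
$$N_*:=\left[(1+\nu)^{2\nu}\,\frac{L^2}{\varepsilon^2}\Big(\frac{R^2}{2}\Big)^{1+\nu}\right]^{\frac1{1+3\nu}}.$$

*In both cases $N(\varepsilon)=(1+o(1))N_*$ as $\varepsilon\to0$. The lower bound already holds for $C=V$ and $\psi=\frac\mu2\|\cdot\|^2$. The upper bound is attained for all these $\nu$ and $L$ by one method, whose inputs are $\bar x,\varepsilon,\mu$ and, only if $\mu=0$, the radius $R$.*

For example, the best possible worst-case error after $N$ calls is asymptotic to
$$\frac{(1+\nu)^\nu}{2^{(1+\nu)/2}}\,\frac{LR^{1+\nu}}{N^{(1+3\nu)/2}}\quad(\mu=0),\qquad\qquad \frac{\pi^2}{16}\,\frac{L^2}{\mu N}\quad(\mu>0,\ \nu=0).$$

The upper bound changes the scheme ASGA-1 of [1] in two main ways. First, each new weight is divided almost equally between two consecutive auxiliary points, which gives the half-step (sub)gradient algorithms (HSGA) their name. Second, when the total weight $S$ is normalized to end at $1$, the curvature $\lambda+\mu S$ of the estimation functions is replaced by $\lambda+\mu S(2-S)$.

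The first change adapts the mechanism of [7, 9], which is carried over to Hölder gradients in [19]. We therefore claim no novelty for the upper bound when $\psi=0$, $C=V$, and the parameters are known. The second change uses a potential with a negative quadratic term, as in the analysis of the methods in [15, 17].

The lower bound starts from smoothed maximum functions, as in [3, 6], and its treatment of strong convexity is related to [5]. The new ingredient is to average over the smoothing width inside blocks of coordinates and then to join the blocks with asymptotically no loss.

Section 2 gives the two schemes and their complexity analysis, and Section 3 proves the lower bound. Theorem 1 follows from Theorems 5 and 8.

### 1.3 Preliminaries & notation

Integrating (1) along a segment gives
$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\frac{L}{1+\nu}\|v\|^{1+\nu}. \tag{4}$$
For $\lambda>0$, $\beta\in[0,\frac12]$, and $0<S\le 1$, define
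$$\sigma(S):=\lambda+\mu S(2-S),\qquad I:=\int_0^1\frac{dS}{S^\beta\sqrt{\sigma(S)}},\qquad \rho(S):=\frac1{I\,S^\beta\sqrt{\sigma(S)}}, \tag{5}$$
and let $\sigma(0)=\lambda$. Then $\rho$ is a nonincreasing probability density, the functions $\sigma(S)$ and $S\rho(S)$ are nondecreasing, and $I^2\ge1/(\lambda+\mu)$.

If $\mu=0$, then $I=1/((1-\beta)\sqrt\lambda)$. If $\mu>0$ and $\nu<1$, dominated convergence and the substitution $S=1-\cos\varphi$ give
$$I\to J_\nu/\sqrt\mu\qquad\text{as }\lambda\to0,\ \ \beta\to\nu/(1+\nu). \tag{6}$$

In statements about $\varepsilon\to0$, the terms $o(\cdot)$ and $\mathcal O(\cdot)$ may depend on $\nu,L,\mu,R$. They do not depend on $f$, $\psi$, $C$, or the dimension.

## 2 Half-step accelerated (sub)gradient methods

Fix $\lambda>0$. For $S\in[0,1]$ and $x,z\in D$, consider the potential
$$E(S,x,z):=S\big(h(x)-h(x^*)\big)-\frac\mu2S(1-S)\|x-x^*\|^2+\frac{\sigma(S)}2\|z-x^*\|^2 .$$
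It satisfies
$$E(0,\bar x,\bar x)\le\frac{\lambda R^2}2,\qquad E(1,x,z)\ge h(x)-h(x^*). \tag{7}$$
The aim is thus to move $S$ from $0$ to $1$ while $E$ grows little.

A *pass* starts from a triple $(S_0,x_0,z_0)\in[0,1)\times D\times D$ and uses weights $a_k\ge0$ and $b_k>0$ for $k=1,\dots,n$. We write $s_k:=a_k+b_k$, $S_k:=S_{k-1}+s_k$, and $t_k:=S_{k-1}+a_k$, and we require $S_n\le1$. We also set $\gamma_0:=0$ and
$$\eta_k:=\frac{s_k}{\sigma(S_{k-1})+\mu a_k(1-S_{k-1})},\qquad \gamma_k:=b_k\eta_k. \tag{8}$$
Iteration $k$ computes
$$\begin{aligned}
y_k&:=(S_{k-1}x_{k-1}+s_kz_{k-1})/S_k,\qquad g_k:=\nabla f(y_k),\\
z_k&:=\operatorname*{argmin}_{z\in C}\Big\{\langle g_k+\mu S_{k-1}(x_{k-1}-z_{k-1}),z\rangle+\psi(z)+\frac{\eta_k^{-1}-\mu t_k}2\|z-z_{k-1}\|^2\Big\},\\
x_k&:=(S_{k-1}x_{k-1}+a_kz_{k-1}+b_kz_k)/S_k .
\end{aligned} \tag{9}$$
A direct calculation shows
$$\frac{s_k}{\eta_k}=\sigma(t_k)-\mu a_k(1-t_k)=\lambda+\mu S_{k-1}+\mu t_k(1-S_{k-1})>\mu t_ks_k . \tag{10}$$
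Hence the auxiliary problem in (9) is an ordinary proximal step, and all iterates lie in $D$.

Let $y_{n+1}:=x_n$, $g_{n+1}:=\nabla f(x_n)$, and $\ell_k(x):=f(y_k)+\langle g_k,x-y_k\rangle$. The error of iteration $k$ is
$$e_k:=\frac{\gamma_k}2\|g_{k+1}-g_k\|^2-S_k\big(f(y_k)-\ell_{k+1}(y_k)\big). \tag{11}$$
It can be computed from the oracle answers. The next result uses only the convexity of $f$.

**Theorem 2.** *If $a_k\eta_k\le\gamma_{k-1}$ for $k=1,\dots,n$, then*
$$E(S_n,x_n,z_n)\le E(S_0,x_0,z_0)+\sum_{k=1}^ne_k .$$

*Proof.* After a translation and the addition of constants, we may assume $x^*=0$ and $f(0)=\psi(0)=0$. Let $\chi:=\psi-\frac\mu2\|\cdot\|^2$ on $C$ and $\chi:=+\infty$ outside $C$. This function is convex. Put
$$d_k:=z_k-z_{k-1},\qquad w_k:=S_kx_k+(1-S_k)z_k .$$
By (9), $w_k-w_{k-1}=(1-t_k)d_k$. The optimality condition for $z_k$ therefore reads
$$g_k+v_k=-d_k/\eta_k,\qquad v_k:=\chi_k'+\mu w_k,\qquad \chi'_k\in\partial\chi(z_k). \tag{12}$$
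Let $r_k:=g_{k+1}+v_k$. Since $a_1=\gamma_0=0$, all terms below containing $r_0$, $v_0$, or $\chi_0'$ have coefficient zero.

We first treat $f$. Let $F_k:=S_k\ell_{k+1}(x_k)$. From $\ell_k(0)\le0$, we get
$$S_kf(y_k)=F_{k-1}+s_k\ell_k(z_{k-1})\le F_{k-1}+s_k\langle g_k,z_{k-1}\rangle .$$
Together with $S_kx_k=S_ky_k+b_kd_k$ and (11), this gives
$$F_k-F_{k-1}-e_k\le s_k\langle g_k,z_{k-1}\rangle+b_k\langle g_{k+1},d_k\rangle-\frac{\gamma_k}2\|g_{k+1}-g_k\|^2 .$$
Since $g_{k+1}-g_k=r_k+d_k/\eta_k$, the last two terms equal
$$-b_k\langle v_k,d_k\rangle-\frac{b_k}{2\eta_k}\|d_k\|^2-\frac{\gamma_k}2\|r_k\|^2 .$$
By the hypothesis, Young's inequality, and $r_{k-1}=v_{k-1}-v_k-d_k/\eta_k$, we have
$$\frac{\gamma_{k-1}}2\|r_{k-1}\|^2\ge-a_k\langle r_{k-1},d_k\rangle-\frac{a_k}{2\eta_k}\|d_k\|^2=a_k\langle v_k-v_{k-1},d_k\rangle+\frac{a_k}{2\eta_k}\|d_k\|^2 .$$
Set $P_k:=F_k+\frac{\gamma_k}2\|r_k\|^2$. Combining these relations and eliminating $g_k$ by (12) yields
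$$P_k-P_{k-1}-e_k\le-\frac{s_k}{2\eta_k}\big(\|z_k\|^2-\|z_{k-1}\|^2\big)-s_k\langle v_k,z_k\rangle+a_k\langle v_{k-1},d_k\rangle . \tag{13}$$

Next, the convexity of $\chi$ and $\chi(0)=0$ imply
$$\begin{aligned}-s_k\langle\chi'_k,z_k\rangle+a_k\langle\chi'_{k-1},d_k\rangle&\le-b_k\chi(z_k)-a_k\chi(z_{k-1})\\&\le S_{k-1}\chi(x_{k-1})-S_k\chi(x_k).\end{aligned} \tag{14}$$

It remains to treat the quadratic terms. The function
$$Q(S,w,z):=\frac\mu2\|w-(1-S)z\|^2+\frac{\sigma(S)}2\|z\|^2$$
is affine in $S$ with slope $\mu\langle w,z\rangle$, because $\sigma(S)+\mu(1-S)^2$ is constant. Let $Q_k:=Q(S_k,w_k,z_k)$. We move the first argument of both $Q_k$ and $Q_{k-1}$ to $t_k$ and use $w_k-(1-t_k)z_k=w_{k-1}-(1-t_k)z_{k-1}$. This gives
$$Q_k-Q_{k-1}=\mu b_k\langle w_k,z_k\rangle+\mu a_k\langle w_{k-1},z_{k-1}\rangle+\frac{\sigma(t_k)}2\big(\|z_k\|^2-\|z_{k-1}\|^2\big).$$
Add this to (13) and apply (10) and (14). The quantity $H_k:=P_k+S_k\chi(x_k)+Q_k$ then satisfies
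$$\begin{aligned}H_k-H_{k-1}-e_k&\le\mu a_k(1-t_k)\Big(\frac{\|z_k\|^2-\|z_{k-1}\|^2}2-\langle d_k,z_k\rangle\Big)\\&=-\frac{\mu a_k(1-t_k)}2\|d_k\|^2\le0 .\end{aligned}$$

Finally, $E(S_k,x_k,z_k)=S_kf(x_k)+S_k\chi(x_k)+Q_k$, while $P_0\le S_0f(x_0)$ and $P_n\ge S_nf(x_n)$. Summing over $k$ completes the proof. ∎

### 2.1 A single-subproblem algorithm

We choose the weights so that all the errors $e_k$ have the same upper bound. Let $\hat\nu\in[0,1]$ be a guess for $\nu$, and let $M\ge1$ be a planned number of iterations. We use (5) with $\beta:=\hat\nu/(1+\hat\nu)$ and put
$$\Gamma(S):=\frac{I^2}{2M^2}S^{2\beta},\qquad \underline S:=\frac{\lambda}{2M^2(\lambda+\mu)} .$$

**Algorithm 1: HSGA-1**

*Input:* $(S_0,x_0,z_0)$, an end value $S^+\in(S_0,1]$, and $\lambda,\hat\nu,M,\mu$.

For $k=1,2,\dots$, until $S_k=S^+$:

1. Set $\gamma_k=\Gamma(\max\{S_{k-1},\underline S\})$, and let $\eta_k$ be the positive root of
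$$\sigma(S_{k-1})\eta^2+\mu(1-S_{k-1})\gamma_{k-1}\eta=\gamma_{k-1}+\gamma_k .$$
Set $a_k=\gamma_{k-1}/\eta_k$ and $b_k=\gamma_k/\eta_k$.
2. If $S_{k-1}+a_k+b_k>S^+$, multiply $a_k$ and $b_k$ by the factor $\theta<1$ that gives equality, and recompute $\eta_k,\gamma_k$ from (8).
3. Compute $y_k,z_k,x_k$ from (9).

*Output:* the last pair $(x_n,z_n)$.

The following result bounds the length and the errors of a pass.

**Theorem 3.** *HSGA-1 satisfies the hypothesis of Theorem 2 and stops after*
$$n\le M\int_{S_0}^{S^+}\rho\,dS+3+2\ln\big(2M^2(1+\mu/\lambda)\big) \tag{15}$$
*oracle calls. Suppose $\hat\nu\ge\nu$, and let $\Lambda:=L\big(I/(\sqrt2M)\big)^{1+\nu}$. If $\nu<1$, then $e_k\le\alpha\Lambda^{2/(1-\nu)}$ for all $k$. If $\nu=1$ and $\Lambda\le1$, then $e_k\le0$ for all $k$.*

*Proof.* The values of Step 1 satisfy (8), $a_k\eta_k=\gamma_{k-1}$, and
$$s_k^2\ge\sigma(S_{k-1})(\gamma_{k-1}+\gamma_k)\ge\lambda\Gamma(\underline S)\ge\underline S^{1+2\beta}\ge\underline S^2 . \tag{16}$$
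Hence the pass is finite. Before Step 2 we also have $S_k\ge\max\{S_{k-1},\underline S\}$, so that
$$\gamma_k\le\Gamma(S_k). \tag{17}$$
Step 2 does not increase $a_k$ or $\eta_k$, which preserves $a_k\eta_k\le\gamma_{k-1}$. It multiplies $\gamma_k$ by at most $\theta$ and $\Gamma(S_k)$ by at least $\theta^{2\beta}\ge\theta$, which preserves (17).

To prove (15), we may assume $n\ge4$. For $3\le k\le n-1$, the first inequality in (16) gives
$$s_k^2\ge2\sigma(S_{k-2})\Gamma(S_{k-2})=(M\rho(S_{k-2}))^{-2}.$$
Therefore
$$M\int_{S_{k-1}}^{S_k}\rho\,dS\ge\frac{\rho(S_k)}{\rho(S_{k-2})}\ge1+\ln\frac{\rho(S_k)}{\rho(S_{k-2})} .$$
The logarithms sum to at least $2\ln(\rho(1)/\rho(S_1))\ge2\ln S_1\ge2\ln\underline S$. This proves (15).

By (4) and $\ell_{k+1}\le f$, every $v\in V$ satisfies
$$f(y_k)-\ell_{k+1}(y_k)\ge\langle g_{k+1}-g_k,v\rangle-\frac L{1+\nu}\|v\|^{1+\nu}.$$
Take $v=\gamma_k(g_{k+1}-g_k)/S_k$ and write $t:=\sqrt{\gamma_k}\|g_{k+1}-g_k\|$. From (17), $S_k\le1$, and $\hat\nu\ge\nu$, we obtain
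$$e_k\le\frac{L\gamma_k^{(1+\nu)/2}S_k^{-\nu}}{1+\nu}\,t^{1+\nu}-\frac{t^2}2\le\frac{\Lambda t^{1+\nu}}{1+\nu}-\frac{t^2}2 .$$
Maximizing over $t\ge0$ gives the remaining claims. ∎

In particular, for $\nu<1$ and $\hat\nu\ge\nu$, a pass from $(0,\bar x,\bar x)$ to $S^+=1$ has the nonasymptotic guarantee
$$h(x_n)-h(x^*)\le\frac{\lambda R^2}2+n\alpha\Lambda^{2/(1-\nu)}.$$

For a target $\varepsilon\in(0,1)$, we choose $\lambda$ and an error budget $\bar\varepsilon$ by
$$(\lambda,\bar\varepsilon):=\begin{cases}(\varepsilon^3,\ \varepsilon-\varepsilon^2)&\text{if }\mu>0,\\ \big((1+\hat\nu)\varepsilon/R^2,\ (1-\hat\nu)\varepsilon/2\big)&\text{if }\mu=0.\end{cases} \tag{18}$$
Then $\lambda R^2/2+\bar\varepsilon\le\varepsilon$ for all small $\varepsilon$. From now on we are in one of the two cases of Theorem 1.

**Corollary 4.** *Fix $\tau\in(0,1)$, use (18), and let $\varepsilon\to0$. Suppose*
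$$\nu\le\hat\nu\le\nu+o(1),\qquad(1+\tau)N_*\le M\le2N_*,\qquad\omega:=\int_{S_0}^{S^+}\rho\,dS\ge\frac1{\ln(1/\varepsilon)} .$$
*Then $\sum_ke_k\le\omega\bar\varepsilon$ for all small $\varepsilon$. In particular, a pass from $(0,\bar x,\bar x)$ to $S^+=1$ gives an $\varepsilon$-solution after at most $M+\mathcal O(\ln\frac1\varepsilon)$ oracle calls.*

*Proof.* If $\mu=0$, then $I^2=(1+\hat\nu)R^2/\varepsilon$. For $\nu=1$ this gives $\Lambda=(N_*/M)^2\le1$, and so $e_k\le0$.

Let $\nu<1$. We insert this value of $I$, or (6) if $\mu>0$, into Theorem 3. By the definition of $N_*$,
$$Me_k\le\alpha\left[\frac{L^2(I^2/2)^{1+\nu}}{M^{1+3\nu}}\right]^{\frac1{1-\nu}}=(1+o(1))\,\bar\varepsilon\Big(\frac{N_*}M\Big)^{\frac{1+3\nu}{1-\nu}}\le\frac{1+o(1)}{1+\tau}\,\bar\varepsilon .$$
Since $N_*$ grows like a power of $1/\varepsilon$, (15) gives $n\le M\omega+\mathcal O(\ln\frac1\varepsilon)=(1+o(1))M\omega$. This proves the first claim. The second follows from Theorem 2, (7), and (15). ∎

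### 2.2 A variant free of the smoothness parameters

A standard backtracking line search loses a constant factor, which we cannot afford. We instead test whole passes and increase $M$ by a factor close to $1$ when a test fails.

The exponent is inferred from the size of $M$. Indeed, $N_*=c\,\varepsilon^{-\kappa(\nu)}$ with $c$ independent of $\varepsilon$, where
$$\kappa(\nu):=\frac{1-\nu}{1+3\nu}\quad(\mu>0),\qquad\kappa(\nu):=\frac2{1+3\nu}\quad(\mu=0).$$

**Algorithm 2: HSGA-2**

*Input:* $\bar x$, $\varepsilon\in(0,1)$, $\mu$, and also $R$ if $\mu=0$.

Set $m=\lceil\sqrt{\ln(1/\varepsilon)}\rceil$, $q=1+m^{-1/2}$, and $M=1$.

1. *Start a round.* Choose $\hat\nu\in[0,1]$ with $\kappa(\hat\nu)$ closest to $\ln(M/m)/\ln(1/\varepsilon)$. Define $\lambda,\bar\varepsilon$ by (18). Choose $0=T_0<\dots<T_m=1$ with $\int_{T_{j-1}}^{T_j}\rho\,dS=1/m$. Set $(x,z)=(\bar x,\bar x)$ and $j=1$.
2. Run HSGA-1 from $(T_{j-1},x,z)$ to $T_j$. With one more oracle call, compute $\sum_ke_k$.
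3. If $\sum_ke_k\le\bar\varepsilon/m$, *accept* the pass and replace $(x,z)$ by its output. Return $x$ if $j=m$. Otherwise increase $j$ by one and go to Step 2.
4. If $\sum_ke_k>\bar\varepsilon/m$, *reject* the pass and replace $M$ by $qM$. If this is the $m$th consecutive rejection in the current round, go to Step 1. Otherwise go to Step 2.

**Theorem 5.** *As $\varepsilon\to0$, HSGA-2 returns an $\varepsilon$-solution after at most $(1+o(1))N_*$ oracle calls.*

*Proof.* Apply Theorem 2 to the $m$ accepted passes of the last round. By (7), any returned point has error at most $\lambda R^2/2+\bar\varepsilon\le\varepsilon$. It remains to prove termination and to count the calls.

Fix $\tau\in(0,1)$ and consider a pass with $(1+\tau)N_*\le M\le2N_*$. Let $M_0$ be the value of $M$ at the start of its round. A round has at most $m^2$ rejections, so
$$0\le\ln(M/M_0)\le m^2\ln q\le m^{3/2}=o(\ln(1/\varepsilon)).$$
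For small $\varepsilon$ we also have $m\ge2c$. Therefore
$$\kappa(\nu)-o(1)\le\frac{\ln(M_0/m)}{\ln(1/\varepsilon)}\le\kappa(\nu).$$
Since $\kappa$ is continuous and strictly decreasing, $\nu\le\hat\nu\le\nu+o(1)$. By Corollary 4, the pass is accepted. Consequently $M$ never exceeds $\overline M:=q(1+\tau)N_*$, which is at most $2N_*$ for small $\varepsilon$.

There are thus at most $\log_q\overline M$ rejections. An abandoned round has fewer than $m$ accepted passes and ends with $m$ rejected ones. Hence the algorithm stops after at most $m+2\log_q\overline M$ passes. By (15), each pass costs at most $M/m+\mathcal O(\ln\frac1\varepsilon)$ calls. The logarithmic terms add up to $o(N_*)$, and the terms $M/m$ add up as follows.

- The accepted passes of the last round contribute at most $\overline M$.
- The rejected passes form a geometric progression and contribute at most $\frac{\overline M}m\cdot\frac q{q-1}\le2\overline M/\sqrt m$.
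- The accepted passes of an abandoned round contribute no more than the $m$ rejected passes that end it.

The total is at most $(1+4/\sqrt m)\overline M+o(N_*)=(1+\tau+o(1))N_*$. Since $\tau$ is arbitrary, the result follows. ∎

## 3 Lower complexity bounds

In this section $\beta:=\nu/(1+\nu)$, so that $\alpha=\frac12-\beta$. Following Carmon et al. [2], we call a differentiable function $f$ on $\mathbb R^n$ a *zero-chain* if, for every $i$,
$$x_i=\dots=x_n=0\quad\Longrightarrow\quad\partial_lf(x)=0\ \text{ for all }l>i .$$

Let $\Sigma$ denote the unit simplex of the relevant dimension. For $w>0$, define
$$\operatorname{smax}_w(v):=\max_{p\in\Sigma}\Big\{\langle p,v\rangle+\frac w2(1-\|p\|^2)\Big\}.$$
This function is convex, nondecreasing in each coordinate, and lies between $\max_lv_l$ and $\max_lv_l+w/2$. Its gradient $p(v)$ is the projection of $v/w$ onto $\Sigma$, so $p_l(v)=\max\{v_l/w-t,0\}$ for some $t\in\mathbb R$. As all $p_l(v)\le1$, we obtain
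$$\|p(v)-p(v')\|\le\min\Big\{\frac{\|v-v'\|}w,\sqrt2\Big\},\qquad p_l(v)=0\ \text{ if }\ v_l\le\max_iv_i-w. \tag{19}$$

### 3.1 Construction of the hard functions

We first build a single block.

**Proposition 6.** *Let $K\in\mathbb N$ and $G,\delta>0$. There is a convex zero-chain $F$ on $\mathbb R^K$ with $\nabla F(x)\in G\Sigma$ and*
$$G\max_lx_l\le F(x)\le G\max_lx_l+K\delta$$
*that satisfies (1) with the constant $(\sqrt2G)^{1+\nu}(\beta/\delta)^\nu$, where $0^0=1$.*

*Proof.* For a positive random variable $w$ with $\mathbb Ew=\delta/G$, let
$$F(x):=G\,\mathbb E\operatorname{smax}_w\big((x_l+(K-l)w)_{l=1}^K\big).$$
The gradients of the integrand are bounded and continuous, so we may differentiate under the expectation. Convexity, the inclusion $\nabla F\in G\Sigma$, and the two-sided bound are immediate. By (19), $F$ is a zero-chain and
$$\|\nabla F(x)-\nabla F(y)\|\le\sqrt2G\;\mathbb E\min\Big\{\frac{\|x-y\|}{\sqrt2w},1\Big\}.$$

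For $\nu=0$, a constant $w$ suffices. For $\nu>0$, let $\zeta$ have an atom of mass $\nu$ at $1$ and the density $\nu(1-\nu)\zeta^{\nu-1}$ on $(0,1)$. Then $\mathbb E\zeta=2\beta$, and for $0<r\le1$,
$$\mathbb E\min\{r/\zeta,1\}=(1-\nu)r^\nu+\nu r(r^{\nu-1}-1)+\nu r=r^\nu .$$
For $r>1$ the expectation equals $1\le r^\nu$. Taking $w=\delta\zeta/(2\beta G)$ and $r=\sqrt2G\beta\|x-y\|/\delta$ gives the result. ∎

With a constant width $w$, the same estimate has $\frac12$ in place of $\beta$. The averaging is what makes the bound sharp for $0<\nu<1$.

We now join blocks whose parameters follow the density $\rho$ used by HSGA-1.

**Proposition 7.** *Fix $\lambda>0$ and $\tau\in(0,1)$, and put*
$$W:=\int_0^1\frac\rho\sigma\,dS,\qquad L_M:=(\sqrt2/I)^{1+\nu}M^{(1+3\nu)/2}.$$
*For every sufficiently large real $M$, there are $n\ge(1-\tau)M$, a convex zero-chain $f$ on $\mathbb R^n$, and a minimizer $u$ of $f$ such that:*

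*(a) $f$ satisfies (1) with the constant $(1+\tau)L_M$;*

*(b) $\|u\|^2\le W+\tau$;*

*(c) $h:=f+\frac\mu2\|\cdot\|^2$ satisfies $h(x)-h(u)\ge\alpha+\frac\lambda2W-\tau$ whenever $x_n=0$.*

*Proof.* Choose $S_0\in(0,1)$ with $\int_0^{S_0}\rho\,dS<\tau/2$. For a large integer $B$, let $\theta:=(1-S_0)/B$ and $S_j:=S_0+j\theta$. We assume $\theta\mu<\lambda$. For $j=1,\dots,B$, set
$$K_j:=\lceil M\theta\rho(S_j)\rceil,\qquad\xi_j:=(M\sigma(S_j))^{-1/2},$$
$$G_j:=\frac{\rho(S_j)}{\xi_j}=\frac{\sqrt M}{I\,S_j^\beta},\qquad\delta_j:=\frac\beta{MS_j}+\frac1{M^2}.$$
Let $F_j$ be given by Proposition 6 for $K_j,G_j,\delta_j$. Its Hölder constant is at most $(\sqrt2G_j)^{1+\nu}(MS_j)^\nu=L_M$.

Let $n:=\sum_jK_j$, and split $x\in\mathbb R^n$ into consecutive blocks $x^j\in\mathbb R^{K_j}$. Define vectors $u,c\in\mathbb R^n$ by $u^j:=-\xi_j\mathbf 1$ and $c^j:=(1-S_j)\xi_j\mathbf 1$. With $w:=\theta^2$, put
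$$\Phi_j(x):=F_j(x^j)+\mu\sum_{l<j}\langle c^l,x^l\rangle+\sum_{l>j}(K_l\delta_l+w)\qquad(1\le j\le B).$$
Let $\Phi_0$ be the constant $\max_{j\ge1}\Phi_j(u)+w$, and define
$$f(x):=\operatorname{smax}_w\big(\Phi_0,\Phi_1(x),\dots,\Phi_B(x)\big).$$
Then $f$ is convex and $\nabla f(x)=\sum_jp_j(x)\nabla\Phi_j(x)$, where $p(x)\in\Sigma$ is the gradient of the outer function. We have $f\ge\Phi_0$ everywhere and $f(u)=\Phi_0$ by (19). Hence $u$ minimizes $f$.

*The zero-chain property.* As $M\to\infty$, the ratio $\mu K_j(1-S_j)\xi_j/G_j$ tends to $\theta\mu(1-S_j)/\sigma(S_j)<1$. We take $M$ so large that all these ratios are at most $1$.

Suppose $x_i=\dots=x_n=0$, where $i$ belongs to block $j$. The largest entry of $x^j$ is then nonnegative, so $F_j(x^j)\ge\mu\langle c^j,x^j\rangle$. For $j'>j$ we also have $F_{j'}(0)\le K_{j'}\delta_{j'}$. Therefore
$$\Phi_j(x)\ge\mu\langle c,x\rangle+\sum_{l>j}(K_l\delta_l+w)\ge\Phi_{j'}(x)+w .$$
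By (19), $p_{j'}(x)=0$. The gradients of $\Phi_1,\dots,\Phi_j$ at $x$ vanish beyond coordinate $i$, so $f$ is a zero-chain.

For $i=n$, the first inequality gives $f(x)\ge\Phi_B(x)\ge\mu\langle c,x\rangle$. Thus
$$h(x)\ge-\frac\mu2\|c\|^2\qquad\text{if }x_n=0. \tag{20}$$

*Proof of (a).* Keep $B$ fixed and let $M\to\infty$. Then $\|c\|=\mathcal O(1)$ and $\|\nabla\Phi_j\|=\mathcal O(\sqrt M)$. By (19),
$$\|p(x)-p(y)\|\le\min\{\mathcal O(\sqrt M)\|x-y\|,\sqrt2\}\le\mathcal O(M^{\nu/2})\|x-y\|^\nu .$$
Consequently,
$$\begin{aligned}\|\nabla f(x)-\nabla f(y)\|&\le\sum_jp_j(x)\|\nabla\Phi_j(x)-\nabla\Phi_j(y)\|+\sum_j|p_j(x)-p_j(y)|\,\|\nabla\Phi_j(y)\|\\&\le\big(L_M+\mathcal O(M^{(1+\nu)/2})\big)\|x-y\|^\nu .\end{aligned}$$
For $\nu>0$ this proves (a).

For $\nu=0$, all $G_j$ equal $G:=L_M/\sqrt2$. Every gradient of $f$ lies in the set
$$G\operatorname{conv}(\Sigma\cup\{0\})+\{v:0\le v\le\mu c\},$$
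whose diameter is at most $L_M+\mathcal O(1)$. So (a) holds in this case too.

*Proof of (b) and (c).* Here $o(1)$ denotes a quantity that vanishes, uniformly in $j$, when first $M\to\infty$ and then $B\to\infty$. The sums below become Riemann sums of continuous functions on $[S_0,1]$. In particular,
$$\frac nM=\int_{S_0}^1\rho+o(1),\qquad\|u\|^2=\int_{S_0}^1\frac\rho\sigma+o(1),\qquad\|c\|^2=\int_{S_0}^1\frac{(1-S)^2\rho}\sigma+o(1).$$
This gives $n\ge(1-\tau)M$ and (b).

Differentiating $\rho$ in (5) yields
$$-\rho'=\frac{\beta\rho}S+\frac{\mu(1-S)\rho}\sigma. \tag{21}$$
From $F_j(u^j)\le-\rho(S_j)+K_j\delta_j$, $Bw\le\theta$, and (21), we obtain
$$\begin{aligned}\Phi_j(u)&\le-\rho(S_j)-\int_{S_0}^{S_j}\frac{\mu(1-S)\rho}\sigma+\int_{S_j}^1\frac{\beta\rho}S+o(1)\\&=-\rho(1)-\int_{S_0}^1\frac{\mu(1-S)\rho}\sigma+o(1).\end{aligned}$$
This bound does not depend on $j$, so it also holds for $f(u)=\Phi_0$. Combining it with (20) gives, for $x_n=0$,
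$$\begin{aligned}h(x)-h(u)&\ge\rho(1)+\mu\int_{S_0}^1\Big(1-S-\frac12-\frac{(1-S)^2}2\Big)\frac\rho\sigma-o(1)\\&\ge\rho(1)-\frac\mu2\int_0^1\frac{S^2\rho}\sigma-o(1).\end{aligned}$$
By (21), we have $\rho(1)=\int_0^1(S\rho)'=\int_0^1\big(1-\beta-\mu S(1-S)/\sigma\big)\rho$. The last bound therefore equals
$$\int_0^1\Big(1-\beta-\frac{\mu S(2-S)}{2\sigma}\Big)\rho-o(1)=\alpha+\frac\lambda2W-o(1).$$
Fixing $B$ large enough and then taking $M$ large proves (c). ∎

### 3.2 Optimality of the constants

The next result completes the proof of Theorem 1.

**Theorem 8.** *In both cases of Theorem 1, $N(\varepsilon)\ge(1-o(1))N_*$, even for $C=V$, $\psi=\frac\mu2\|\cdot\|^2$, and $\bar x=0$.*

*Proof.* Fix a small $\tau>0$, and choose $\lambda$ and two scaling factors $A,r$ as follows.

- If $\mu>0$, fix any $\lambda>0$, and let $A:=\varepsilon/(\alpha-2\tau)$ and $r:=\sqrt A$.
- If $\mu=0$, let $\lambda:=1$, so that $W=1$, $I=1+\nu$, and $\alpha+\frac\lambda2W=\frac1{1+\nu}$. Let $A:=\varepsilon/(\frac1{1+\nu}-2\tau)$ and $r:=R/\sqrt{1+\tau}$.

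Define $M$ by $(1+\tau)Ar^{-1-\nu}L_M=L$, that is,
$$M^{1+3\nu}=\frac{L^2r^{2+2\nu}}{(1+\tau)^2A^2}\Big(\frac{I^2}2\Big)^{1+\nu}. \tag{22}$$
Then $M\to\infty$ as $\varepsilon\to0$, so Proposition 7 provides $n$, $f$, and $u$. For a $2n\times n$ matrix $U$ with orthonormal columns $U_1,\dots,U_n$, let
$$f_U(x):=A\,f(U^{T}x/r),\qquad h_U:=f_U+\frac\mu2\|\cdot\|^2 .$$

The function $f_U$ satisfies (1) and is minimized at $rUu$. Hence $h_U$ has a minimizer of norm at most $r\|u\|$, which is at most $R$ for small $\varepsilon$ by Proposition 7(b). In both cases $\mu r^2=\mu A$. Since $\|U^Tx\|\le\|x\|$, Proposition 7(c) gives
$$h_U(x)-h_U(rUu)>\varepsilon\qquad\text{whenever }\langle U_n,x\rangle=0 . \tag{23}$$

We finish with the standard resisting oracle [2, 12]. Consider a deterministic method making at most $n-1$ calls. After adding dummy calls if necessary, denote its queries by $y_1,\dots,y_{n-1}$ and its output by $y_n$. Once $y_i$ is known, choose a unit vector $U_i$ orthogonal to $y_1,\dots,y_i$ and to $U_1,\dots,U_{i-1}$.

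The coordinates $i,\dots,n$ of $U^Ty_i$ then vanish. Because $f$ is a zero-chain, the value and gradient of $f_U$ at $y_i$ depend only on $U_1,\dots,U_i$. The answers are therefore consistent with the final matrix $U$. By (23), the output is not an $\varepsilon$-solution.

Thus $N(\varepsilon)\ge n\ge(1-\tau)M$ for all small $\varepsilon$. By (22), the ratio $M/N_*$ does not depend on $\varepsilon$. For $\mu=0$ it tends to $1$ as $\tau\to0$. For $\mu>0$ it tends to $1$ as $\tau,\lambda\to0$, by (6). ∎

## 4 Final remarks

We have determined the leading term of the oracle complexity of (2) in every case of (3) where the rate is sublinear. This term is unaffected by constraints, by a general regularizer, and by not knowing $\nu$ and $L$.

The results are asymptotic in $\varepsilon$ and concern deterministic methods in Euclidean spaces, whereas [1] allows general norms. For $\mu=0$, HSGA-2 also uses the radius $R$, which the line-search schemes of [1, 13] do not need. We do not know whether the optimal constant can be attained for all $\nu$ without it.
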